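# A Short Proof of the Tight Harmonic Bound for Single-Commodity Confluent Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

In a confluent flow, each node forwards everything it carries along one edge. Consider a directed graph with $k$ sinks and nonnegative node demands that admits a splittable flow of node congestion at most 1. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta showed how to find a confluent flow of congestion at most $1+\ln k$ in polynomial time. They also gave instances that require congestion $H_k=1+\frac12+\dots+\frac1k$.

We give a short, self-contained proof of their theorem, with the bound improved to the optimal value $H_k$. The algorithm repeats two elementary operations, and its analysis rests on one linear inequality. Under the same hypothesis, this inequality also yields a confluent flow of congestion at most 1 that serves a third of the total demand.

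## 1 Introduction

A flow is *confluent* if no node uses more than one outgoing edge. Such flows model routing schemes in which the next hop depends only on the current node and the destination. Given a directed graph with $k$ sinks and a demand at each node, we wish to route all demands to the sinks while keeping the largest amount carried by a node, the *congestion*, small. This is easy if flow may split. The question is how much confluence costs.

The main theorem of Chen et al. [1, 2] says that it costs a factor of at most $1+\ln k$. Their algorithm contracts nodes into sinks, breaks cycles and deactivates sinks. Before and after each deactivation, it rebalances the flow by minimizing a convex function. The analysis uses an exponential potential, and an induction over a tree of sinks shows that a deactivation can be paid for. We show that the deactivation, the rebalancing, the exponential potential and the tree induction can all be dropped.

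### 1.1 Our results

Both results assume a splittable flow that routes all demands with node congestion at most 1.

- We round such a flow to a confluent flow of congestion at most $H_k\le 1+\ln k$, using $O(mn)$ arithmetic operations on a graph with $n$ nodes and $m$ edges (Section 4). This matches the lower bound of [1], recalled in Section 3. The worst-case ratio between confluent and splittable congestion is therefore exactly $H_k$.

The proof keeps the *in-flow* of every sink at most 1, and moves flow between sinks only toward a sink that has collected no more demand than the donor. Fix a threshold $h$. When the demand collected by a sink first exceeds $h$, its congestion is at most $h+1$. Moreover, flow never moves from a sink at or below the threshold to one above it. So the sinks above $h$ have average congestion at most $h+1$. Holding for all $h$, this forces the harmonic bound.

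- The case $h=1/2$ gives a confluent flow of congestion at most 1 that serves at least $1/3$ of the total demand (Section 5). This recovers the guarantee of [2]; the manuscript [1] gives $1/6$.

### 1.2 Related work

Congestion minimization for confluent flows was studied by Chen, Rajaraman and Sundaram [3]. The closest work to ours is [1] and its journal version [2]. We take from them the contraction of nodes into sinks and the *sawtooth* cycles, which run backward only on edges entering sinks. Their weaker $1+\log_2 k$ algorithm also moves flow between a leaf sink and a neighboring sink. Related cycle-breaking arguments appear in work on unsplittable flows [4] and degree-constrained flows [5].

What we add is the rule that shifts flow between two leaf sinks according to their collected demands, together with the threshold inequality that this rule preserves. Our final calculation compares the averages of the $j$ and $j+1$ largest loads. This device is familiar from the analysis of cup games [6, 7].

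Recent papers quote and use the bound $1+\ln k$ [8, 9], and we know of no earlier proof of the upper bound $H_k$. We do not revisit the other results of [1], on hardness and on $k$-connected graphs. The latter was recently made algorithmic in [8].

## 2 Confluent flow problem definitions

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges. Parallel edges are allowed, and loops are discarded. We are given demands $d:V\to\mathbb R_{\ge0}$ with total $D$, and a set $S\subseteq V$ of $k$ sinks. As in [1], sinks have no outgoing edges.

For $f:E\to\mathbb R_{\ge0}$, write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the total of $f$ on the edges entering and leaving $v$. We call $f$ a *(splittable) flow* if

$$\mathrm{out}(v)=d(v)+\mathrm{in}(v)\qquad\text{for all } v\notin S.$$

The *congestion* of a node is $c(v)=d(v)+\mathrm{in}(v)$, and the congestion of $f$ is $\max_v c(v)$. The flow is *confluent* if every node has at most one outgoing edge with positive flow.

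If a flow of congestion at most 1 exists, one maximum flow computation with unit node capacities finds it. We therefore take such a flow as part of the input.

## 3 Lower bound

The following is essentially the example of [1, Section 3.1]. It is needed only to show that our upper bound is tight.

**Proposition 1 (Chen et al.).** *For every $k\ge2$ there is an instance with $k$ sinks and a splittable flow of congestion 1 in which every confluent flow has congestion at least $H_k$.*

*Proof.* Take levels $1,\dots,k$, where level $j$ has $j$ nodes of demand $1/j$ and level $k$ consists of the sinks. Join every node of level $j<k$ to every node of level $j+1$ by an edge carrying $1/(j+1)$. This is a flow of congestion 1. In a confluent flow, the path from level 1 to a sink collects the demand of one node on each level, for a total of $H_k$. ∎

## 4 Congestion minimization

The algorithm changes $G$, $d$ and $f$ as it runs, and our notation refers to their current values. The demand of a non-sink never changes. The demand $d(s)$ of a sink grows as nodes are merged into it. We maintain three invariants.

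1. The function $f$ is a flow for the current demands, and is positive on every edge.
2. Every non-sink $v$ has $c(v)\le1$, and every sink $s$ has $\mathrm{in}(s)\le1$.
3. For every real $h\ge0$,
$$\sum_{s\in S:\ d(s)>h}\bigl(c(s)-h-1\bigr)\ \le\ 0. \tag{1}$$

Once edges of zero flow are deleted, the input satisfies all three. In particular, no term of (1) is positive, since $c(s)\le1$.

Call a sink a *leaf* if it has exactly one incoming edge.

**ROUND$(G,S,d,f)$.** Delete the edges of zero flow. While some edge enters a sink, perform step 1 if it applies, and step 2 otherwise. At the end, output the marked edges.

1. **Node aggregation.** Suppose that a non-sink $v$ has exactly one outgoing edge $e$, and that $e$ enters a sink $s$. Mark $e$, add $d(v)$ to $d(s)$, and reattach to $s$ all edges entering $v$. Delete $v$ and $e$.

2. **Flow shifting.** Start a walk at a leaf of smallest demand. If there is no leaf, start at any sink with an incoming edge. Leave each non-sink *forward* along an outgoing edge, and each sink *backward* along an incoming edge, never using the same edge twice in a row.
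   - On arriving at a node visited before, stop and let $P$ be the cycle just closed.
   - Otherwise, on arriving at a leaf, stop and let $P$ be the whole walk.

   Let $\varepsilon$ be the smallest flow on a forward edge of $P$. Subtract $\varepsilon$ on the forward edges of $P$, add $\varepsilon$ on its backward edges, and delete the edges of zero flow.

Neither step creates a loop or an edge leaving a sink.

**Theorem 2.** *Given a splittable flow of node congestion at most 1 in a directed graph with $k$ sinks and nonnegative demands, ROUND finds a confluent flow that routes all demands and has congestion at most $H_k\le1+\ln k$. It runs in polynomial time, using $O(mn)$ arithmetic operations.*

We first check the two steps.

**Lemma 3 (Node aggregation).** *Step 1 deletes an edge and preserves the invariants.*

*Proof.* The sink $s$ loses the edge $e$, which carries $d(v)+\mathrm{in}(v)$, and gains edges carrying $\mathrm{in}(v)$. Thus $\mathrm{in}(s)$ falls by $d(v)$ while $d(s)$ rises by $d(v)$. The other remaining nodes keep their demand, in-flow and out-flow. So invariants 1 and 2 persist, and no sink changes its congestion.

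The only possible change in (1) is that $s$ joins the sum. In that case $d(s)\le h$ and $\mathrm{in}(s)\le1$ before the step. Hence $c(s)\le h+1$, and the new term is not positive. ∎

**Lemma 4 (Flow shifting).** *If some edge enters a sink and step 1 does not apply, then step 2 is well defined, deletes an edge and preserves the invariants.*

*Proof.* The walk never gets stuck:

- A non-sink entered forward has positive in-flow, so it has an outgoing edge.
- A non-sink entered backward has an edge to a sink. It has a second outgoing edge because step 1 does not apply.
- A sink that is entered and is not a leaf has a second incoming edge.

So the walk stops within $n$ moves, and $P$ is a simple cycle or path with no repeated edge. If $P$ is a path, it ends at a leaf $t$. By the choice of the starting point, it then begins at a leaf $s\ne t$ with
$$d(s)\le d(t).$$
In both cases $P$ passes through a non-sink, which it leaves forward. Hence $\varepsilon$ is defined and positive, flows stay nonnegative, and an edge is deleted.

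A node that $P$ both enters and leaves is of one of three kinds.

| Node | Entered | Left | Effect |
|---|---|---|---|
| non-sink | forward | forward | in-flow and out-flow both fall by $\varepsilon$ |
| non-sink | backward | forward | $\varepsilon$ moves between two outgoing edges |
| sink | forward | backward | $\varepsilon$ moves between two incoming edges |

Thus invariant 1 persists and no non-sink gains congestion. If $P$ is a cycle, no sink changes its in-flow, and we are done.

If $P$ is a path, then $\mathrm{in}(s)$ rises by $\varepsilon$, $\mathrm{in}(t)$ falls by $\varepsilon$, and the other sinks keep their in-flow. Since $s$ has a single incoming edge $(v,s)$, the new flow satisfies $\mathrm{in}(s)\le\mathrm{out}(v)=c(v)\le1$. This gives invariant 2. Finally, demands do not change, and whenever $s$ appears in (1), so does $t$. The sum therefore does not increase. ∎

**Proof of Theorem 2.** By the lemmas, the algorithm stops after at most $m$ steps, with the invariants intact and no edge entering a sink. Summing the conservation equations shows that the remaining non-sinks have total demand $\sum_{s\in S}\mathrm{in}(s)=0$, so they need no routing.

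When a node is aggregated into $s$, its marked edge leads, in the original graph, to $s$ or to a node aggregated into $s$ earlier. The marked edges thus form $k$ disjoint trees directed toward the sinks. Routing the original demands along these trees gives a confluent flow. The *load* of the tree of $s$, meaning its total original demand, is the final value of $d(s)=c(s)$. No node of the tree carries more than this.

Let $L_1\ge\dots\ge L_k$ be the loads, and put $L_{k+1}=0$. Inequality (1) now reads
$$\sum_{i\le k:\ L_i>h}(L_i-h-1)\le0\qquad\text{for all }h\ge0. \tag{2}$$
For $1\le j\le k$, let $a_j$ be the average of $L_1,\dots,L_j$, and take $h=L_{j+1}$. Only indices $i\le j$ occur in (2). Any missing index $i\le j$ has $L_i=h$ and would contribute $-1$. Hence $a_j\le L_{j+1}+1$.

For $j=k$ this says $a_k\le1$. For $j<k$ it gives
$$(j+1)a_{j+1}=ja_j+L_{j+1}\ge(j+1)a_j-1,$$
that is, $a_j\le a_{j+1}+\frac1{j+1}$. Summing these inequalities,
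$$L_1=a_1\le a_k+\frac12+\dots+\frac1k\le H_k.$$

With adjacency lists, each step takes $O(n)$ operations apart from reattachments. An edge is reattached at most once, since it enters a sink from then on. The total is $O(mn)$. The algorithm only adds, subtracts and compares flows and demands, which stay between $0$ and $k$. For rational input, their encoding lengths therefore remain polynomial. ∎

A splittable flow of minimum congestion can be found by linear programming, and its congestion is a lower bound on the confluent optimum. After scaling, Theorem 2 therefore gives an $H_k$-approximation algorithm for congestion minimization.

## 5 Demand maximization

Now the congestion must stay at most 1, but we may choose the nodes whose demands are served. As in [1], the other nodes may still relay flow, and we choose within each tree separately.

**Theorem 5.** *Given a splittable flow of node congestion at most 1 for demands of total $D$, one can find in polynomial time a set of nodes with total demand at least $D/3$, and a confluent flow of congestion at most 1 that routes their demands.*

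*Proof.* Run ROUND, and call a tree *heavy* if its load exceeds $1/2$. If there are $r$ heavy trees, then (2) with $h=1/2$ bounds their total load by $3r/2$.

Every original demand is at most 1, so each heavy tree has a set of nodes with total demand in $[1/2,1]$. Indeed, take one node of demand at least $1/2$ if there is one, and otherwise add nodes until the total reaches $1/2$. Serve these sets, together with all nodes of the other trees. Each tree then carries at most 1. The heavy trees serve at least $r/2$, which is at least a third of their load, and the other trees serve all of theirs. ∎
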